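\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\poly}{poly}
\newcommand{\lspi}{\textsc{Confident MC-LSPI}}
\newcommand{\politex}{\textsc{Confident MC-Politex}}
\newcommand{\rollout}{\textsc{ConfidentRollout}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\uncertain}{\mathsf{uncertain}}

\title{\bf A Short Proof of Efficient Local Planning\\ with Linear Function Approximation}
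\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Hao, Abbasi-Yadkori, Lazi\'c and Szepesv\'ari showed that, if the action-value function of every policy is nearly linear in known features, a near-optimal policy can be found at polynomial cost using only local access to a simulator. Their proof couples the planner to two virtual algorithms. We give a direct, self-contained proof for both of their planners, with their parameters and with slightly better bounds under misspecification. The rollout subroutine consults its policy only at states that pass a coverage test. It therefore cannot distinguish the policy it was given from one that acts optimally at all other states, and Hoeffding's inequality for these two fixed policies shows that a single regression evaluates both. The theorems then follow from an elementary identity for value functions. The proof uses no virtual algorithm and no coupling of executions. It also avoids the estimates over entire policy classes on which later analyses rely.
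\end{abstract}

\section{Introduction}\label{sec:intro}

A planner for a large Markov decision process (MDP) is efficient if its number of simulator calls (\emph{query cost}) and its number of operations (\emph{computational cost}) are polynomial in the problem parameters and independent of the number of states. With linear features, the usual method evaluates policies at a few state-action pairs and extrapolates by least squares. Choosing those pairs in advance requires the features of the whole state space. \citet{yin} removed this requirement and worked in the following model.

\begin{definition}[Local access]
A planner with local access may submit a pair $(s,a)$ to the simulator whenever $s$ is the initial state or was returned by an earlier query. It receives the reward and a fresh sample of the next state.
\end{definition}

Their algorithms, \lspi{} and \politex{}, collect the evaluation pairs as they run. The fitted action values are then reliable only on a set of \emph{good} states, whereas the classical analysis of policy iteration needs accuracy everywhere. The optimal policy may leave the good set even if no rollout ever does. \citet{yin} overcome this with a virtual algorithm that receives exact action values wherever the fit is unreliable. They couple it to the real algorithm through all iterations and restarts, and use a second virtual algorithm to carry the guarantee back to the real output.

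This paper contributes the following.
\begin{itemize}
\item We prove both main theorems of \citet{yin} for their unmodified algorithms. The only auxiliary object is the policy $\pi^+$ that follows $\pi$ on good states and an optimal policy elsewhere. This kind of splice is known \citep{tian}. We show that it replaces both virtual algorithms, for the greedy update as well as the softmax update.
\item The probabilistic argument looks at one subroutine call at a time, and at two policies that are fixed before the call. The call behaves identically on $\pi$ and $\pi^+$, so the ordinary Monte Carlo bound applies to each (Lemma~\ref{lem:accuracy}).
\item We import no result about policy iteration or \textsc{Politex}. The outside facts used are the Bellman equation of a fixed policy, elementary linear algebra, and Hoeffding's lemma and inequality.
\end{itemize}

\section{Related work}\label{sec:related}

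We group earlier work by access model. Table~\ref{tab:proofs} compares the analyses closest to ours.

\begin{table}[ht]
\centering\small
\caption{Analyses of local planning under $Q_\pi$-realizability.}\label{tab:proofs}
\begin{tabular}{@{}llp{6.8cm}@{}}
\toprule
Work & Planner & Devices used in the analysis\\
\midrule
\citet{yin} & \lspi{} / \textsc{Politex} & Two virtual algorithms, coupled to the real one; quoted error-propagation theorems\\
\citet{capi} & \textsc{CAPI-Qpi-Plan} & Estimates valid for a whole class of policies; invariants for a hierarchy of core sets\\
\citet{tian} & \textsc{Confident-NPG} & Those of the previous row, importance sampling, and spliced policies\\
\textbf{This work} & \lspi{} / \textsc{Politex} & One spliced policy per iterate\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Random access}
When any state may be queried, \citet{du} and \citet{lattimore} extrapolate from a precomputed spanner or design. Our least-squares estimate is a ridge version of this argument, as in \citet{yin}. Once accuracy is established, our error propagation follows \citet{bt} for greedy updates, and \citet{evendar} and \citet{politex} for softmax updates. We reprove what we need.

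\paragraph{Local access}
\citet{tkachuk} extend the theorems of \citet{yin} to combinatorial action sets and retain the virtual-algorithm proof. The works closest to ours are \citet{capi} and \citet{tian}. \citet[Lemma~4.2]{capi} observe that a successful rollout evaluates, simultaneously, \emph{all} deterministic policies that agree with the rollout policy on the covered states. Building on this, \citet{tian} analyze a softmax method through auxiliary policies $\pi_k^+$ from the corresponding class, and return to the real iterates at the price of twice the estimation error. The splice and this return step come from that line of work, and we claim neither as new.

Those papers analyze different planners, which keep several core sets and reuse old estimates as the sets grow. Their machinery buys better query bounds, which we do not reprove. For the theorems of \citet{yin}, we show that it can be discarded, including the simultaneous estimate at its base. Between restarts the good set does not change, so the one extension of each policy that matters is determined before its samples are drawn.

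\paragraph{Online access}
The division into known and unknown states goes back to \citet{kearns}, and \citet{pcpg} modify a comparator policy outside the known set. Under $Q_\pi$-realizability, \citet{online} obtain polynomial sample complexity without a simulator, but not polynomial running time. \citet{ke} obtain both when transitions are deterministic. Neither result implies the theorems considered here.

\section{Preliminaries}\label{sec:prelim}

The MDP has state space $\cS$, finite action set $\cA$ with $|\cA|\ge2$, rewards $r(s,a)\in[0,1]$, transition kernel $P$, initial state $\rho$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$, so that $1+\gamma H=H$ and $\gamma\le e^{-1/H}$. Policies are stationary and may be randomized, and all maps are assumed measurable. For $f:\cS\times\cA\to\R$, write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The discounted value functions of a policy $\pi$ take values in $[0,H]$ and satisfy
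\begin{equation}\label{eq:bellman}
V_\pi(s)=Q_\pi(s,\pi),\qquad Q_\pi(s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}V_\pi(s').
\end{equation}
Fix an optimal policy $\pi^*$, with value functions $V^*$ and $Q^*$.

We use two facts from \citet{hoeffding} about a random variable $X\in[0,H]$. Hoeffding's lemma states that $\log\E e^{\alpha X}\le\alpha\E X+\alpha^2H^2/8$. Hoeffding's inequality states that the average of $m$ independent copies of $X$ differs from $\E X$ by more than $\theta$ with probability at most $2e^{-2m\theta^2/H^2}$.

\paragraph{Linear function approximation}
The planner can evaluate a feature map $\phi:\cS\times\cA\to\R^d$ in $\poly(d)$ time. The following assumptions hold throughout.

\begin{assumption}[Bounded features]\label{asm:bounded}
Every feature vector has Euclidean norm at most $1$.
\end{assumption}

\begin{assumption}[$Q_\pi$-realizability with error $\epsilon\ge0$]\label{asm:real}
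For some $b>0$, each policy $\pi$ has a vector $w_\pi\in\R^d$ with $\|w_\pi\|_2\le b$ and $\sup_{s,a}|Q_\pi(s,a)-w_\pi^\top\phi(s,a)|\le\epsilon$.
\end{assumption}

\section{Algorithm}\label{sec:algo}

We restate the algorithms of \citet{yin}, with the threshold $\tau=1$ that their theorems prescribe.

\paragraph{Core set}
The core set $\cC$ is a list of state-action pairs, and $\Phi$ is the matrix whose rows are their features. For a regularization parameter $\lambda>0$, let
\[
\Sigma=\Phi^\top\Phi+\lambda I,\qquad L=1+\log(1+1/\lambda).
\]

\paragraph{Good set}
A pair $(s,a)$ is \emph{covered} if $\phi(s,a)^\top\Sigma^{-1}\phi(s,a)\le1$. The set of good states is
\[
\cG=\{s\in\cS:\ (s,a)\text{ is covered for every }a\in\cA\}.
\]

\subsection{Subroutine: \rollout}

Given a policy $\pi$ and a pair $z\in\cC$, the subroutine generates $m$ trajectories. Each begins with a query at $z$, which yields $r_0$ and $s_1$. Then, for $t=1,\dots,n$:
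\begin{enumerate}
\item If $s_t\notin\cG$, the whole call stops and returns $\uncertain$ with an uncovered pair $(s_t,a)$.
\item Otherwise it draws $a_t\sim\pi(\cdot|s_t)$ and queries $(s_t,a_t)$ to obtain $r_t$ and $s_{t+1}$.
\end{enumerate}
If all $m$ trajectories are completed, the call returns $\done$ with the average $q_z$ of their returns $\sum_{t=0}^n\gamma^tr_t$.

\subsection{Policy iteration}

The planner first goes through the pairs $(\rho,a)$, $a\in\cA$. It inserts the first into $\cC$, and inserts each later one that is uncovered when its turn comes. It then starts a \emph{loop} from an arbitrary policy $\pi_0$, performing these steps for $k=0,\dots,K-1$.
\begin{enumerate}
\item Call \rollout{} with $\pi_k$ at every $z\in\cC$. If a call returns $\uncertain$, insert its pair into $\cC$, abandon the loop and start a new one.
\item Set $w_{k+1}=\Sigma^{-1}\Phi^\top q$, where $q=(q_z)_{z\in\cC}$, and let $f_k=w_{k+1}^\top\phi$.
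\item For \lspi{}, let $\pi_{k+1}$ be greedy for $f_k$, breaking ties in a fixed order. For \politex{}, let $g_k$ be $f_k$ clipped to $[0,H]$, and set $\pi_{k+1}(a|s)\propto\exp\big(\alpha\sum_{j=1}^kg_j(s,a)\big)$.
\end{enumerate}
The first loop to be completed is the \emph{final loop}. After it, \lspi{} outputs $\pi_{K-1}$. \politex{} outputs the mixture $\overline\pi_K$ that follows one of $\pi_0,\dots,\pi_{K-1}$ chosen uniformly, whose value is $V_{\overline\pi_K}=\frac1K\sum_{k<K}V_{\pi_k}$. Within a loop, $\cC$ and $\cG$ are constant.

\section{Theoretical guarantees}\label{sec:guarantees}

Fix $\delta\in(0,1)$. If $\epsilon=0$, fix a target accuracy $\kappa\in(0,1]$. If $\epsilon>0$, assume $\epsilon\sqrt d\le1$, since otherwise the bounds below exceed $H$ and hold for any policy. The parameters of \citet{yin} are those of Table~\ref{tab:params}, together with
\begin{equation}\label{eq:m}
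m=\frac{H^2}{\theta^2}\log\frac{8KdL}{\delta},\qquad \alpha=\frac1H\sqrt{\frac{2\log|\cA|}{K}}.
\end{equation}
The integers $n$, $K$ and $m$ are rounded up.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{Parameters and resulting query costs. Here $B=1+d\log(1+1/\lambda)$.}\label{tab:params}
\begin{tabular}{@{}lccccc@{}}
\toprule
& $\lambda$ & $n$ & $K$ & $\theta$ & Queries\\
\midrule
LSPI, $\epsilon=0$ & $\frac{\kappa^2}{1024b^2H^4}$ & $3H\log\frac{4BH}{\kappa}$ & $2+2H\log\frac{3H}{\kappa}$ & $\frac{\kappa}{64H^2\sqrt{dL}}$ & $\tO\big(\frac{d^3H^8}{\kappa^2}\big)$\\
LSPI, $\epsilon>0$ & $\frac{\epsilon^2d}{b^2}$ & $H\log\frac H\epsilon$ & $2+H\log\frac1{\epsilon\sqrt d}$ & $\epsilon$ & $\tO\big(\frac{d^2H^4}{\epsilon^2}\big)$\\
\textsc{Politex}, $\epsilon=0$ & $\frac{\kappa^2}{256b^2H^2}$ & $H\log\frac{32H^2L\sqrt d}{\kappa}$ & $\frac{32H^4\log|\cA|}{\kappa^2}$ & $\frac{\kappa}{32H\sqrt{dL}}$ & $\tO\big(\frac{d^3H^9}{\kappa^4}\big)$\\
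\textsc{Politex}, $\epsilon>0$ & $\frac{\epsilon^2d}{b^2}$ & $H\log\frac H\epsilon$ & $\frac{2H^2\log|\cA|}{\epsilon^2d}$ & $\epsilon$ & $\tO\big(\frac{dH^5}{\epsilon^4}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[\lspi]\label{thm:lspi}
With probability at least $1-\delta$,
\[
V^*(\rho)-V_{\pi_{K-1}}(\rho)\le
\begin{cases}\kappa&\text{if }\epsilon=0,\\ 29\,\epsilon H^2\sqrt{dL}&\text{if }\epsilon>0.\end{cases}
\]
The query cost is polynomial in $d$, $H$, $\log(1/\delta)$, $\log(1+b)$ and $1/\kappa$ (respectively $1/\epsilon$). The computational cost is polynomial in these quantities and $|\cA|$.
\end{theorem}

\begin{theorem}[\politex]\label{thm:politex}
With probability at least $1-\delta$,
\[
V^*(\rho)-V_{\overline\pi_K}(\rho)\le
\begin{cases}\kappa&\text{if }\epsilon=0,\\ 30\,\epsilon H\sqrt{dL}&\text{if }\epsilon>0.\end{cases}
\]
The costs are as in Theorem~\ref{thm:lspi}, except that the query cost also depends polynomially on $\log|\cA|$.
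\end{theorem}

The proofs are in Appendices~\ref{apx:lspi} and~\ref{apx:politex}.

\paragraph{Query and computational costs}
Lemma~\ref{lem:core} below gives $|\cC|\le3dL$. The first loop has $|\cC|\ge1$ and each restart adds a pair, so there are at most $3dL$ loops. Hence there are at most $9Kd^2L^2$ calls to \rollout{}, each making at most $m(n+1)$ queries. The coverage test and policy evaluation cost $|\cA|\poly(d,K)$ operations per query, and each regression costs $\poly(d,L)$. Since $L$ is logarithmic in $1/\lambda$, this proves the cost claims and the last column of Table~\ref{tab:params}. The $\log|\cA|$ dependence for \textsc{Politex} is not displayed in the original statement, but it is forced by the prescribed $K$.

\paragraph{Sub-optimality}
For $\epsilon>0$, Theorems~5.1 and~5.2 of \citet{yin} have the bounds $74\epsilon H^2\sqrt d\,L$ and $42\epsilon H\sqrt d\,L$. Ours imply these because $L\ge1$.\footnote{Their Theorem~5.2 prints $1+x$ in place of $L$, with $x=\log(1+b\epsilon^{-2})$, although its proof has $L$. The printed version also follows, since $\epsilon\le1$ gives $L\le1+2x\le(1+x)^2$.}

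\paragraph{Proof outline}
There are three steps, each proved in full in the appendix.

\paragraph{Step 1: The core set is small}
This is the usual determinant argument \citep{russo,yin}, given in Appendix~\ref{apx:core}.

\begin{lemma}\label{lem:core}
At all times $|\cC|\le3dL$, and $\rho\in\cG$ in every loop.
\end{lemma}

\paragraph{Step 2: One regression evaluates two policies}
Given the good set of the current loop, define
\[
\pi^+(\cdot|s)=\begin{cases}\pi(\cdot|s)&\text{if }s\in\cG,\\ \pi^*(\cdot|s)&\text{if }s\notin\cG.\end{cases}
\]
\rollout{} reads its policy only on $\cG$, so a call with $\pi$ is also a call with $\pi^+$. In Appendix~\ref{apx:accuracy} we deduce the following.

\begin{lemma}\label{lem:accuracy}
Let $m$ be as in \eqref{eq:m}, let $\eta=(3\epsilon+4\theta)\sqrt{dL}$, and suppose that
\begin{equation}\label{eq:cond}
He^{-n/H}\le\theta,\qquad \lambda b^2\le4dL\theta^2.
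\end{equation}
With probability at least $1-\delta$, every iteration $k=0,\dots,K-1$ of the final loop satisfies
\begin{equation}\label{eq:accuracy}
|f_k-Q_{\pi_k}|\le\eta\quad\text{and}\quad|f_k-Q_{\pi_k^+}|\le\eta\qquad\text{on }\cG\times\cA,
\end{equation}
and consequently
\begin{equation}\label{eq:return}
V_{\pi_k^+}(\rho)-V_{\pi_k}(\rho)\le2\eta.
\end{equation}
\end{lemma}

\paragraph{Step 3: Compare the spliced policies with $\pi^*$}
For any policies $\mu,\sigma,\nu$ and any state $s$,
\begin{equation}\label{eq:identity}
V_\mu(s)-V_\nu(s)=(Q_\mu-Q_\sigma)(s,\mu)+\big[Q_\sigma(s,\mu)-Q_\sigma(s,\nu)\big]+(Q_\sigma-Q_\nu)(s,\nu),
\end{equation}
as the right side telescopes. By \eqref{eq:bellman}, each outer term is $\gamma$ times an average of value differences at the next state. We choose $\mu,\sigma,\nu$ among $\pi^*$ and the $\pi_k^+$. Outside $\cG$ these policies coincide, so the bracket is zero. Inside $\cG$ it is controlled by \eqref{eq:accuracy} and the update rule. Thus the spliced policies become near-optimal without any estimate outside $\cG$, and \eqref{eq:return} transfers this to the output.

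\section{Conclusion}

The guarantees of \lspi{} and \politex{} follow from the classical analysis of their update rules once each iterate is completed by $\pi^*$ outside the good set. Realizability is invoked only for the iterates and these completions. Appendix~\ref{apx:example} shows that realizability of the iterates and $\pi^*$ alone is not enough, so any proof must use it for some further policy.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:core}}\label{apx:core}

Inserting a feature $\phi$ multiplies $\det\Sigma$ by $1+\phi^\top\Sigma^{-1}\phi$. This factor is at least $1$ for the first insertion and exceeds $2$ for all others. After $t$ insertions the trace of $\Sigma$ is at most $\lambda d+t$, so the AM--GM inequality gives
\[
2^{t-1}\le\det(\Sigma/\lambda)\le\Big(1+\frac t{\lambda d}\Big)^d.
\]
Put $x=t/d$; we may assume $x\ge1$. Taking logarithms and using $\log(x/3)\le x/3-1$,
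\[
(x-1)\log2\le\log(1+x/\lambda)\le\log x+L-1\le x/3+\log3+L-2.
\]
Since $\log2>2/3$ and $\log6<2$, this yields $x\le3L$.

Once a feature $\phi$ has been inserted, $\Sigma\succeq\phi\phi^\top$, which implies $\phi^\top\Sigma^{-1}\phi\le1$. Covered pairs stay covered, because $\Sigma$ only increases. Each pair $(\rho,a)$ is either inserted or found covered during initialization, so $\rho\in\cG$ from then on. \qed

\section{Proof of Theorem~\ref{thm:lspi}}\label{apx:lspi}

Assume \eqref{eq:cond} for now, and work in the final loop on the event of Lemma~\ref{lem:accuracy}. Let $D(\mu,\nu)=\sup_s\big(V_\mu(s)-V_\nu(s)\big)$. Fix $k\le K-2$, put $\sigma=\pi_k^+$ and $\nu=\pi_{k+1}^+$, and let $\mu$ be either $\sigma$ or $\pi^*$.

The bracket in \eqref{eq:identity} vanishes for $s\notin\cG$. For $s\in\cG$ it is at most $f_k(s,\mu)-f_k(s,\pi_{k+1})+2\eta\le2\eta$, by \eqref{eq:accuracy} and greediness. Therefore \eqref{eq:identity} and \eqref{eq:bellman} give
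\[
D(\mu,\nu)\le\gamma D(\mu,\sigma)+2\eta+\gamma D(\sigma,\nu).
\]
Taking $\mu=\sigma$ shows that $D(\sigma,\nu)\le2\eta H$. Taking $\mu=\pi^*$ then shows that
\[
D(\pi^*,\pi_{k+1}^+)\le\gamma D(\pi^*,\pi_k^+)+2\eta H.
\]
Iterate from $D(\pi^*,\pi_0^+)\le H$ and add \eqref{eq:return} to obtain
\begin{equation}\label{eq:lspi}
V^*(\rho)-V_{\pi_{K-1}}(\rho)\le\gamma^{K-1}H+2\eta H^2+2\eta\le He^{-(K-1)/H}+4\eta H^2.
\end{equation}

\paragraph{Parameters}
If $\epsilon>0$, then \eqref{eq:cond} is immediate from Table~\ref{tab:params}, and $\eta=7\epsilon\sqrt{dL}$. So \eqref{eq:lspi} is at most $\epsilon H\sqrt d+28\epsilon H^2\sqrt{dL}\le29\epsilon H^2\sqrt{dL}$.

If $\epsilon=0$, we may assume $\lambda\le1$, since otherwise $V^*(\rho)\le b<\kappa$. Then $B\ge L$ and $B\ge1+d\log2\ge\sqrt d$, so $He^{-n/H}\le\kappa^3/(64H^2B^3)\le\theta$. Also $\lambda b^2=4dL\theta^2$, so \eqref{eq:cond} holds. Here $\eta=\kappa/(16H^2)$, and \eqref{eq:lspi} is at most $\kappa/9+\kappa/4<\kappa$. The costs were bounded in Section~\ref{sec:guarantees}. \qed

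\section{Proof of Lemma~\ref{lem:accuracy}}\label{apx:accuracy}

\paragraph{On the core set}
Condition on the history before a call to \rollout{} with inputs $\pi$ and $z$. This fixes $\cG$, $\pi$ and $z$, and hence $\pi^+$. Let $\mu\in\{\pi,\pi^+\}$. The first action of each trajectory is prescribed by $z$, and every later action is drawn at a state of $\cG$, where $\mu=\pi$. So the result of the call has the same law as that of the following experiment: draw $m$ independent trajectories of $\mu$ from $z$, without any test, and report $\done$ with their average return $\sum_{t=0}^n\gamma^tr_t$ if and only if all their states $s_1,\dots,s_n$ lie in $\cG$.

The returns in this experiment are i.i.d.\ in $[0,H]$, and their mean is within $\gamma^{n+1}H\le\theta$ of $Q_\mu(z)$. Hoeffding's inequality bounds the deviation of their average whether or not it is reported. Hence
\[
\mathbb P\big(\text{the call returns $\done$ and }|q_z-Q_\mu(z)|>2\theta\big)\le2e^{-2m\theta^2/H^2}\le2\Big(\frac{\delta}{8KdL}\Big)^2.
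\]
This is the probability of a joint event; we never condition on a call succeeding or on a loop being final. Summing over both choices of $\mu$ and over the at most $9Kd^2L^2$ calls gives a total below $\delta$. Thus, with probability at least $1-\delta$, every estimate returned in the run is within $2\theta$ of both $Q_\pi(z)$ and $Q_{\pi^+}(z)$.

\paragraph{On the good set}
On this event, fix an iteration $k$ of the final loop and $\mu\in\{\pi_k,\pi_k^+\}$. The vector $\xi=q-\Phi w_\mu$ has at most $3dL$ entries, each of absolute value at most $\epsilon+2\theta$, and $w_{k+1}-w_\mu=\Sigma^{-1}(\Phi^\top\xi-\lambda w_\mu)$. Let $\phi$ be the feature of a covered pair and put $u=\Sigma^{-1}\phi$. Then $\|\Phi u\|_2^2+\lambda\|u\|_2^2=\phi^\top\Sigma^{-1}\phi\le1$. By Cauchy--Schwarz and \eqref{eq:cond},
\begin{align*}
|\phi^\top(w_{k+1}-w_\mu)|=|(\Phi u)^\top\xi-\lambda u^\top w_\mu|
&\le\sqrt{\|\xi\|_2^2+\lambda b^2}\\
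&\le\sqrt{dL\big(3(\epsilon+2\theta)^2+4\theta^2\big)}\le(2\epsilon+4\theta)\sqrt{dL}.
\end{align*}
Adding the approximation error $\epsilon\le\epsilon\sqrt{dL}$ proves \eqref{eq:accuracy}. Finally, $\rho\in\cG$, so
\[
V_{\pi_k^+}(\rho)-V_{\pi_k}(\rho)=(Q_{\pi_k^+}-Q_{\pi_k})(\rho,\pi_k)\le2\eta,
\]
which is \eqref{eq:return}. \qed

\section{Proof of Theorem~\ref{thm:politex}}\label{apx:politex}

Both \textsc{Politex} rows of Table~\ref{tab:params} satisfy \eqref{eq:cond}, by substitution and $L\ge1$. Work in the final loop on the event of Lemma~\ref{lem:accuracy}. Since action values lie in $[0,H]$, \eqref{eq:accuracy} also holds with $g_k$ in place of $f_k$.

We first recall the exponential-weights bound \citep{cbl}. Fix $s$ and let $Z_k=\sum_a\exp\big(\alpha\sum_{j=1}^kg_j(s,a)\big)$, so that $Z_0=|\cA|$. For $1\le k\le K-1$, Hoeffding's lemma gives
\[
\log\frac{Z_k}{Z_{k-1}}=\log\sum_a\pi_k(a|s)e^{\alpha g_k(s,a)}\le\alpha g_k(s,\pi_k)+\frac{\alpha^2H^2}8.
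\]
Sum over $k$ and use $\log Z_{K-1}\ge\alpha\sum_{k=1}^{K-1}g_k(s,\pi^*)$. Bounding the term $k=0$ separately by $H$, we get
\begin{equation}\label{eq:regret}
\sum_{k=0}^{K-1}\big(g_k(s,\pi^*)-g_k(s,\pi_k)\big)\le H+\frac{\log|\cA|}\alpha+\frac{\alpha KH^2}8\le2H\sqrt{2K\log|\cA|}=:R.
\end{equation}

Let $W(s)=\frac1K\sum_{k<K}\big(V^*(s)-V_{\pi_k^+}(s)\big)$, and average \eqref{eq:identity} over $k$ with $\mu=\pi^*$ and $\sigma=\nu=\pi_k^+$. The last term is zero. The first term averages to $\gamma\,\E\,W(s')$, where $s'$ is the state that follows $s$ under $\pi^*$. The bracket vanishes outside $\cG$, and on $\cG$ it averages to at most $R/K+2\eta$, by \eqref{eq:accuracy} and \eqref{eq:regret}. Thus $\sup W\le\gamma\sup W+R/K+2\eta$. With \eqref{eq:return},
\[
V^*(\rho)-V_{\overline\pi_K}(\rho)\le H\Big(\frac RK+2\eta\Big)+2\eta\le2H^2\sqrt{\frac{2\log|\cA|}K}+4\eta H.
\]

\paragraph{Parameters}
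If $\epsilon=0$, then $\eta=\kappa/(8H)$ and each term on the right is at most $\kappa/2$. If $\epsilon>0$, then $\eta=7\epsilon\sqrt{dL}$ and the sum is at most $2\epsilon H\sqrt d+28\epsilon H\sqrt{dL}\le30\epsilon H\sqrt{dL}$. The costs were bounded in Section~\ref{sec:guarantees}. \qed

\section{An auxiliary policy is needed}\label{apx:example}

This example is not used in the proofs. Take $\gamma\ge1/\sqrt2$, $\lambda<1$, actions $\{0,1\}$ and states $\rho,x,y,\bot$. Both actions at $\rho$ lead to $x$, action $1$ at $x$ leads to $y$, and every other pair leads to $\bot$. The only nonzero reward is $r(y,1)=1$. The nonzero features in $\R^3$ are
\[
\phi(\rho,0)=e_1,\qquad\phi(\rho,1)=e_2,\qquad\phi(x,1)=\frac{e_1+e_2}{2\gamma},\qquad\phi(y,1)=e_3.
\]
Run \lspi{} with $\pi_0\equiv0$ and with ties resolved toward action $0$. The core set consists of the two pairs at $\rho$, and $\cG=\{\rho,x,\bot\}$. No rollout reaches $y$ and all returns are zero, so every iterate equals $\pi_0$. Both $Q_{\pi_0}=e_3^\top\phi$ and $Q^*=(\gamma^2e_1+\gamma^2e_2+e_3)^\top\phi$ are exactly linear, yet the output loses $\gamma^2$ for all $m$, $n$ and $K$. The failure of Assumption~\ref{asm:real} is witnessed by $\pi_0^+$, whose action values are $0$ at both pairs at $\rho$ and $\gamma$ at $(x,1)$.

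\end{document}
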